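# The Adaptivity of $(p+\Delta)$-Approximate Submodular Maximization over $p$-Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular functions can be maximized over a $p$-system within a factor of $p+O(\sqrt p)$. Quinzan, Doskoč, Göbel and Friedrich (2021) asked whether the number of adaptive rounds of value queries needed for this task can be made independent of $p$. We show that it grows polynomially with $p$, and we find the exponent. The constraint is given by an independence oracle, which may be called sequentially, and the total number of queries is polynomial.

For $1\le\Delta\le p/8$ and large ground sets of size $n\ge p^{12}$, every $(p+\Delta)$-approximation needs $\Omega\big(\sqrt{p/\Delta}\cdot\log n/\log(p\log n)\big)$ rounds. This holds even for monotone functions and $p$-extendible systems. Conversely, for $c\log p\le\Delta\le p$, with $c$ an absolute constant, we give a randomized $(p+\Delta)$-approximation with $\sqrt{p/\Delta}\cdot\mathrm{polylog}(n)$ rounds. It applies to all non-negative submodular functions and all $p$-systems.

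Hence, up to poly-logarithmic factors in $n$, the ratio $p+O(\sqrt p)$ takes $p^{1/4}$ rounds, and the ratio $p+O(1)$ takes at least $\sqrt p$ rounds.

## 1 Introduction

Data summarization and recommendation tasks are often modeled as the maximization of a submodular function under several overlapping restrictions (Mirzasoleiman et al., 2016). The classes of $p$-systems and $p$-extendible systems describe such restrictions with a single parameter.

For sequential algorithms, the leading term of the approximation ratio is known. Greedy achieves $p+1$ for monotone functions on $p$-systems (Fisher et al., 1978; Călinescu et al., 2011). For non-monotone functions, Feldman et al. (2017) obtain $p+O(\sqrt p)$ on $p$-systems and $p+O(1)$ on $p$-extendible systems. Aggarwal (2026) obtains $p+O(\log p)$ on $p$-systems. With polynomially many queries, no ratio below $p$ is possible in either class (Badanidiyuru and Vondrák, 2014; Feldman et al., 2017). The best algorithms therefore differ in the additive term $\Delta$ of the ratio $p+\Delta$.

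Balkanski and Singer (2018) introduced adaptivity, the number of sequential rounds of value queries, as a measure of parallel time for submodular maximization. Poly-logarithmic adaptivity suffices for matroids and matchoids (Balkanski et al., 2019; Chekuri and Quanrud, 2019).

Quinzan et al. (2021) study general constraints given by an independence oracle. Up to a factor $1+O(\varepsilon)$, they state the ratio $p+O(\sqrt p)$ in $\tilde O(\sqrt p/\varepsilon^2)$ rounds for $p$-systems, and the ratio $p+O(1)$ in $\tilde O(1/\varepsilon^2)$ rounds for $p$-extendible systems. In the caption of their Table 1, they ask whether the bounds for $p$-systems must depend on $p$. Cui et al. (2023) report errors in their approximation analysis. They give a different algorithm with ratio $(1-\varepsilon)^{-5}(1+\sqrt{p+1})^2$ and, for fixed $\varepsilon$, adaptivity $O(\sqrt p\log^2n)$. Our proofs use neither analysis.

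Earlier lower bounds do not address this question. The bound of Balkanski and Singer (2018) is below $\log n$. Li et al. (2020) prove a polynomial bound for approaching $1-1/e$ under a cardinality constraint, where the ratio $2$ takes only logarithmically many rounds. The $\tilde\Omega(n^{1/3})$ bounds of Karp et al. (1988) and Balkanski et al. (2019) count rounds of *independence* queries, and their objective is known in advance.

**Table 1.** Rounds of value queries needed for a given ratio. Here $\tilde O$ hides poly-logarithmic factors in $n$. The second column takes $\varepsilon$ small enough to give the listed ratio. The lower bounds assume large $p$ and $n\ge p^{12}$.

| Approx. | Stated by Quinzan et al. | Upper bound, this work (non-monotone, $p$-systems) | Lower bound, this work (monotone, $p$-extendible) |
|---|---|---|---|
| $p+O(\sqrt p)$ | $\tilde O(p^{3/2})$, $p$-systems | $\tilde O(p^{1/4})$ | $\Omega(p^{1/4})$ |
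| $p+O(\log p)$ | $\tilde O(p^2)$, $p$-extendible | $\tilde O(\sqrt p)$ | $\Omega(\sqrt{p/\log p})$ |
| $p+O(1)$ | $\tilde O(p^2)$, $p$-extendible | none | $\Omega(\sqrt p)$ |

**Our contribution.** We prove that a $(p+\Delta)$-approximation with polynomially many queries needs $\Omega(\sqrt{p/\Delta})$ rounds, for $1\le\Delta\le p/8$ and large $n\ge p^{12}$. In particular, no algorithm achieves $p+O(\sqrt p)$ for all $p$ in $\mathrm{polylog}(n)$ rounds. The result also shows that the factor $1+O(\varepsilon)$ cannot be dropped from $p$-independent bounds for $p$-extendible systems. Our instances force an algorithm to alternate between the two oracles, because each one reveals where to query the other next.

We then show that this bound is optimal up to poly-logarithmic factors whenever $\Delta\ge c\log p$. In that range, non-monotone functions on general $p$-systems need essentially no more rounds than monotone functions on $p$-extendible systems.

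Section 2 defines the problem, and Section 3 describes the hard instances and the algorithm. Sections 4–6 state the results, and Section 7 concludes. All proofs are in the appendix.

## 2 Problem Description

**Submodularity.** Let $V$ be a set of $n$ elements. A function $f\colon2^V\to\mathbb R_{\ge0}$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq V$. It is *monotone* if $f(A)\le f(B)$ whenever $A\subseteq B$.

**$p$-Systems.** Let $\mathcal I\subseteq2^V$ contain $\emptyset$ and be closed under taking subsets. Its members are called *independent*. A *base* of $X\subseteq V$ is an inclusion-maximal independent subset of $X$.

**Definition 1.** The family $\mathcal I$ is a *$p$-system* if $|A|\le p|B|$ for any two bases $A,B$ of the same set.

**$p$-extendible Systems.** We use the definition of Mestre (2006).

**Definition 2.** The family $\mathcal I$ is *$p$-extendible* if, whenever $A\subseteq B\in\mathcal I$, $e\notin B$ and $A+e\in\mathcal I$, there is a set $U\subseteq B\setminus A$ with $|U|\le p$ and $(B\setminus U)+e\in\mathcal I$.

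Every $p$-extendible system is a $p$-system (Călinescu et al., 2011).

**Problem 1.** Given $p$, a value oracle for a submodular function $f$, and an independence oracle for a $p$-system $\mathcal I$, maximize $f(S)$ over $S\in\mathcal I$.

**Adaptivity.** An algorithm uses $R$ rounds if, on every execution, it submits its value queries in at most $R$ batches. Before, between and after the batches, it may make independence queries one at a time. Any set may be queried, and computation is unrestricted. The *number of queries* counts both types. An $\alpha$-approximation always returns an independent set $S$, and satisfies $f(\mathrm{OPT})\le\alpha\,\mathbb E[f(S)]$, where $\mathrm{OPT}$ is an optimal solution.

**Notation.** We write $S+e=S\cup\{e\}$, $f(e\mid S)=f(S+e)-f(S)$, $x_+=\max\{x,0\}$ and $[N]=\{1,\dots,N\}$. For sets $X_1,X_2,\dots$, we write $X_{\le j}=X_1\cup\dots\cup X_j$. The base of $\log$ is two.

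## 3 Instances and Algorithms

### 3.1 The hard instances

Fix integers $p\ge2$ and $L,d,s\ge1$, and put
$$k=8L^2ds,\qquad b=4pkL .$$

**Ground set.** There are $L$ disjoint, publicly known classes $V_1,\dots,V_L$, each of size $p(k-s)b^{d+2}$. Independently in each class, draw a chain
$$V_j=H_j^0\supset H_j^1\supset\dots\supset H_j^{d+2},$$
where $H_j^{t+1}$ is a uniformly random subset of $H_j^t$ of size $|H_j^t|/b$. We name its parts as follows:

- the *decoys* $D_j=V_j\setminus H_j^1$;
- the *weak layers* $Y_j^t=H_j^t\setminus H_j^{t+1}$, for $t\in[d]$;
- the *good elements* $G_j=H_j^{d+1}$;
- the *planted elements* $O_j=H_j^{d+2}\subset G_j$.

Let $O=O_{\le L}$.

**Objective.** Define $f(S)=\sum_{j=1}^L(L+1-j)f_j(S)$, where
$$f_j(S)=\min\Big\{pk,\ |S\cap V_j|-\tfrac12\sum_{t=1}^d\big(|S\cap Y_j^t|-s\big)_+\Big\}.$$

**Side constraint.** Put $\tau_0(S)=0$ and $\kappa_0(S)=k$. For $j\in[L]$, put
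$$\tau_j(S)=(|S\cap O_{\le j}|-s)_+,\qquad \kappa_j(S)=\min\big\{k,\ (|S\cap G_j|+\tau_j(S)/p-s)_+\big\}.$$
A set $S$ belongs to $\mathcal I$ if it satisfies all of the following:
$$|S\cap V_{\le j}|-(1-\tfrac1p)\tau_j(S)\le jk\qquad(1\le j\le L),\tag{1}$$
$$|S\cap(V_{\le j}\cup D_{j+1})|-(1-\tfrac1p)\tau_j(S)+\kappa_j(S)\le(j+1)k\qquad(0\le j<L).\tag{2}$$

**Why the instances are hard.** An algorithm cannot find $O$, so by (1) its best plan is to take $k$ elements of full value from each class. Decoys are forbidden in the first class. The algorithm must therefore find $G_1$, which takes $d$ rounds. Once it uses about $k$ elements of $G_1$, the term $\kappa_1$ excludes almost all decoys of the second class. Only now does the independence oracle reveal $H_2^1$, and the search for $G_2$ can begin. Abandoning this chain anywhere costs $\Omega(k)$ out of a total value of $\Theta(kL^2)$.

Nested layers that are revealed one per round come from Balkanski and Singer (2018). A planted set whose elements become $p$ times cheaper beyond a threshold comes from Feldman et al. (2017). The new ingredient is the coupling (2). It restarts the layers in every class, so the number of rounds is not limited by $\log n$.

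### 3.2 The algorithm

If $p\ge n$, the best independent set of size at most one is a $p$-approximation, so assume $p<n$. Ignore all elements $e$ with $\{e\}\notin\mathcal I$, and let $M=\max_ef(e\mid\emptyset)$. We assume $M>0$, since otherwise $\emptyset$ is optimal.

**Parameters.** Let $h\ge2$ be a power of two with $4h^2\le p$. Put
$$\varepsilon=h^{-2},\qquad m=1+\log(1/\varepsilon),\qquad z_0=n^{-5},\qquad \ell_j=M(1+\varepsilon)^{-j},\qquad\sigma_j=2\ell_j/h .$$
Let $W$ be the least integer with $\ell_{Wh}\le\varepsilon M/(4n)$, and let $N=Wh$. We call the numbers $\ell_j$ *levels*. For $i\in[W]$, *window $i$* consists of the indices $(i-1)h<j\le ih$.

**Runs.** A *run* keeps an independent set $S$, a set $T\supseteq S$ of sampled elements, and a discount $\pi_e$ for each element. Initially $S=T=\emptyset$ and $\pi_e=\varepsilon$. The current *score* of $e$ is
$$w(e)=\begin{cases}(1-\pi_e)\,f(e\mid T)_+&\text{if }S+e\in\mathcal I\text{ and }\pi_e\le1/2,\\0&\text{otherwise.}\end{cases}$$

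**TRIAL$(e,\ell,z)$.** This sub-routine has a level $\ell$ and a rate $z$. The trial is *eligible* if $w(e)\ge\ell$ when it starts. A fresh coin shows heads with probability $z$. On heads, $e$ is added to $T$. If the trial is also eligible, then $e$ is added to $S$, and we say that $e$ is *accepted at level $\ell$*.

**WINDOW.** This procedure advances a run through one window. It uses rates $z_{e,j}$ that are shared by all runs.

> **Algorithm 1:** WINDOW$(i)$
>
> 1. *Learning pass.* Set $X\gets\{e:w(e)>0\}$. For each $j$ in window $i$, in increasing order, and for each element $e$:
>    - record $g_{e,j}\gets(w(e)-\ell_j)_+$;
>    - if $e\in X$, call TRIAL$(e,\ell_j,z_{e,j})$.
> 2. *Cleaning passes.* For $a=0,1,\dots,\lceil5\log n\rceil+m$:
>    - set $\rho\gets\min\{2^az_0,\varepsilon\}$ and $X\gets\{e:w(e)\ge\ell_{ih}\}$;
>    - for each $e\in X$, call TRIAL$(e,\ell_{ih},\rho)$, and if this trial was eligible, set $\pi_e\gets(1+\rho/\varepsilon)\pi_e$.

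**PIPELINE.** The main algorithm executes $W$ runs, each one window behind the previous one.

> **Algorithm 2:** PIPELINE$(f,\mathcal I,h)$
>
> 1. Set $z_{e,j}\gets z_0$ for all $e$ and all $j\in[N]$.
> 2. For steps $t=1,\dots,2W-1$:
>    - In parallel, every run $r\in[W]$ with $t-r+1\in[W]$ executes WINDOW$(t-r+1)$.
>    - For every $e$ and every index $j$ handled in this step, set $u_{e,j}\gets g_{e,j}-2\varepsilon\ell_j$ and $z_{e,j}\gets z_{e,j}\big(1+u_{e,j}/(2\sigma_j)\big)$.
>    - For every $e$ with $\sum_jz_{e,j}>\varepsilon m$, multiply each $z_{e,j}$ by $\exp(-\mu/\sigma_j)$, with $\mu>0$ chosen so that the sum becomes $\varepsilon m$.
> 3. Return the best of the $W$ sets $S$.

Informally, the cleaning passes limit the loss on an optimal element to the width of one window, which is an $O(1/h)$ fraction of its value. Whenever the element causes such a loss, its rates grow by a constant factor for the later runs. This can happen only logarithmically often per rate, so the average loss over $W=\Theta(h\log n)$ runs is about $1/h^2$. Overlapping the runs reduces the number of steps from $W^2$ to $2W-1$.

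Several components have precedents.

- Decreasing thresholds are due to Badanidiyuru and Vondrák (2014), and the evaluation of a random sequence in one round to Balkanski et al. (2019).
- Chen and Kuhnle (2020) measure marginal values against a superset of the solution.
- Aggarwal (2026) uses discounted scores in a streaming algorithm.
- Promoting the elements that a sample missed goes back to Clarkson (1995). See also Barbosa et al. (2016).
- The rate update combines the rule of Cesa-Bianchi et al. (2007) with the multi-scale normalization of Bubeck et al. (2017).

## 4 Analysis for $p$-extendible Systems

Our lower bounds follow from one general theorem.

**Theorem 1.** *Fix integers $p\ge2$ and $L,d,s\ge1$, and let $n\ge(32pL^3ds)^{d+3}$. Consider a randomized algorithm with fewer than $Ld$ rounds and at most $Q$ queries, where $8pL^3(Q+1)\le2^s$. There are a monotone submodular function and a $p$-extendible system on $n$ elements for which its output $S$ satisfies*
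$$\mathbb E[f(S)]\le\Big(1-\frac1{8L^2}\Big)\frac{f(\mathrm{OPT})}p ,\qquad f(\mathrm{OPT})>0.$$
*In particular, its approximation ratio exceeds $p+p/(8L^2)$.*

Appendix A contains the proof. Choosing the parameters gives the following bound, proved in Appendix C.

**Corollary 1.** *There is an absolute constant $n_0$ with the following property. Let $p$ be an integer, $1\le\Delta\le p/8$ and $n\ge\max\{p^{12},n_0\}$. Every $(p+\Delta)$-approximation for monotone submodular functions on $p$-extendible systems that makes at most $n^{\log n}$ queries uses*
$$\Omega\left(\sqrt{\frac p\Delta}\cdot\frac{\log n}{\log(p\log n)}\right)$$
*rounds. With up to $2^{n^{1/26}}$ queries, it still uses $\Omega(\sqrt{p/\Delta})$ rounds.*

For example, matching the greedy ratio $p+1$ in this setting requires $\Omega(\sqrt p)$ rounds.

## 5 Analysis for $p$-Systems

The next theorem does not assume monotonicity. Appendix B contains its proof.

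**Theorem 2.** *Let $h\ge2$ be a power of two with $4h^2\le p<n$. Algorithm 2 uses $O(h\log^2n)$ rounds and polynomially many queries. For every non-negative submodular function and every $p$-system, its output $S^*$ satisfies*
$$\Big(1-\frac{104(1+2\log h)}{h^2}\Big)f(\mathrm{OPT})\le(p+16)\,\mathbb E[f(S^*)].$$

In Appendix C we derive the following form.

**Corollary 2.** *There is an absolute constant $c$ such that, for $p\ge2$ and $c\log p\le\Delta\le p$, Problem 1 has a $(p+\Delta)$-approximation with polynomially many queries and*
$$O\left(\sqrt{\frac p\Delta\log\frac{2p}\Delta}\cdot\log^2n\right)$$
*rounds.*

Where both corollaries apply, their bounds differ by a poly-logarithmic factor in $n$.

## 6 The Role of the Independence Oracle

Theorem 1 allows the independence queries to be fully sequential, so it does not rest on the difficulty of finding a base in parallel. It does need a non-linear objective. For a linear function, one round reveals all weights, and greedy then gives the ratio $p$.

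The theorem also needs the constraint to be accessible only through the independence oracle. It makes no claim about explicitly given constraints, rank oracles, or subclasses such as $p$-matchoids.

Theorem 2 bounds the rounds of value queries only. As in Quinzan et al. (2021), the independence queries take polynomially many rounds. This is unavoidable in general, already for matroids (Karp et al., 1988; Balkanski et al., 2019).

## 7 Conclusion

With polynomially many queries, the adaptivity of $(p+\Delta)$-approximation is $\sqrt{p/\Delta}$ up to poly-logarithmic factors in $n$, for $c\log p\le\Delta\le p/8$ and large $n\ge p^{12}$. This holds for $p$-systems and $p$-extendible systems, with or without monotonicity. For $1\le\Delta<c\log p$ we prove only the lower bound. It remains open whether $\tilde O(\sqrt p)$ rounds suffice for the ratio $p+O(1)$.

# Appendix

## A Proof of Theorem 1

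We use the instances of Section 3.1. The classes contain at most $Lpk\,b^{d+2}\le b^{d+3}\le n$ elements. We pad the ground set with publicly known elements that do not affect $f$ and lie in no independent set, and we ignore them from now on. Put $\omega=L(L+1)/2\le L^2$.

### A.1 Additional Lemmas

We first check that the instances are valid.

**Lemma 1.** *The function $f$ is non-negative, monotone and submodular, and $\mathcal I$ is $p$-extendible. Independent sets have at most $pkL$ elements. Moreover, $O\in\mathcal I$ and $f(O)=p(k-s)\omega$.*

*Proof.* The second argument of the minimum in $f_j$ is a sum of non-negative, non-decreasing concave functions of $|S\cap D_j|$, $|S\cap G_j|$ and the numbers $|S\cap Y_j^t|$. It is therefore monotone and submodular. Truncation at $pk$ and positive linear combinations preserve these properties.

The empty set satisfies (1) and (2). Adding an element raises $\tau_j$ by at most one, and only if the element lies in $V_{\le j}$. Hence all left-hand sides are non-decreasing in $S$, and $\mathcal I$ is closed under taking subsets.

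To prove extendibility, order the elements by listing $D_1,\ V_1\setminus D_1,\ D_2,\ V_2\setminus D_2$, and so on. Let $A\subseteq B\in\mathcal I$, $e\notin B$ and $A+e\in\mathcal I$. Let $U$ consist of the first $\min\{p,|B\setminus A|\}$ elements of $B\setminus A$, and put $B'=(B\setminus U)+e$.

Fix a constraint with index $j$. It depends only on the elements in an initial segment $C$ of the order, namely $V_{\le j}$ or $V_{\le j}\cup D_{j+1}$. If $e\notin C$, then $B'\cap C\subseteq B$. If $|(B\setminus A)\cap C|\le p$, then $B'\cap C\subseteq A+e$. In both cases $B'$ satisfies the constraint.

Otherwise $e\in C$, $U\subseteq C$ and $|U|=p$. Put $x=p+\tau_j(B')-\tau_j(B)\ge0$. From $B$ to $B'$, the first two terms of the constraint change by
$$(1-p)-(1-\tfrac1p)(x-p)=-(1-\tfrac1p)x .$$
For $j\ge1$, the quantity $|S\cap G_j|+\tau_j(S)/p$ increases by at most $1+(x-p)/p=x/p$. So $\kappa_j$ increases by at most $x/p\le(1-1/p)x$, and $\kappa_0$ is constant. The left-hand side does not increase, and thus $B'\in\mathcal I$.

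Since $\tau_L(S)\le|S|$, constraint (1) with $j=L$ gives $|S|\le pkL$. For $S=O$, the left-hand side of (1) equals
$$s+\frac{jp(k-s)-s}{p}\le jk .$$
As $O$ contains no decoy and $\kappa_j\le k$, it also satisfies (2). Finally, $f_j(O)=p(k-s)$ for every $j$. ∎

Next we bound the value of a solution that does not reach the end of the chain.

**Lemma 2.** *If $S\in\mathcal I$ and $|S\cap(O\cup G_L)|\le s$, then $f(S)\le\big(1-\frac1{4L^2}\big)f(O)/p$.*

*Proof.* We omit the argument $S$ of $\tau_j$ and $\kappa_j$. By assumption, all $\tau_j$ vanish and $\kappa_L=0$. Put
$$\delta_j=jk-|S\cap V_{\le j}|\ge0,\qquad y_j=\sum_{t=1}^d|S\cap Y_j^t| .$$
Constraint (2) with index $j-1$ reads
$$(jk-\delta_j)-y_j-|S\cap G_j|+\kappa_{j-1}\le jk .$$
Hence $|S\cap G_j|\ge\kappa_{j-1}-\delta_j-y_j$. Since $\kappa_{j-1}\le k$, this gives $\kappa_j\ge\kappa_{j-1}-\delta_j-y_j-s$. We sum over $j\in[L]$ and use $\kappa_0=k$ and $\kappa_L=0$ to get
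$$\sum_j(\delta_j+y_j)\ge k-Ls .$$

We have $f_j(S)\le|S\cap V_j|-\frac12(y_j-ds)_+$, and every weight $L+1-j$ is at least one. Also,
$$\sum_j(L+1-j)|S\cap V_j|=\sum_j|S\cap V_{\le j}|=k\omega-\sum_j\delta_j .$$
Therefore
$$f(S)\le k\omega-\sum_j\delta_j-\frac12\sum_j(y_j-ds)\le k\omega-\frac k2+Lds\le(k-s)\omega-\frac k4 ,$$
where the last step uses $s\omega+Lds\le2L^2ds=k/4$. The claim follows from $k/4\ge(k-s)\omega/(4L^2)$ and Lemma 1. ∎

The last lemma shows that only one weak layer is uncovered per round.

**Lemma 3.** *Let $S$ be the output of a deterministic algorithm with fewer than $Ld$ rounds and at most $Q$ queries. Over the random instance,*
$$\Pr\big[\,|S\cap(O\cup G_L)|>s\,\big]\le L(Q+1)2^{-s}.$$

*Proof.* By adding empty rounds, assume that there are exactly $R=Ld-1$ rounds. Treat the output as one final independence query. For $0\le r\le R$, *stage $r$* consists of the independence queries made after exactly $r$ rounds, followed by round $r+1$ if $r<R$.

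Write $r=(j-1)d+(t-1)$ with $j\in[L]$ and $t\in[d]$. Let $\mathcal H_r$ be the list of the sets $H_i^a$ with $i<j$ and $a\le d+1$, and of the sets $H_j^a$ with $a\le t$. These lists grow with $r$. Define
$$Z_r=O_{\le j-1}\cup H_j^{t+1}\cup H_{j+1}^1\cup\dots\cup H_L^1 .$$
This set contains $O$ and all $G_i$ with $i\ge j$, and $Z_R=O\cup G_L$.

Given $\mathcal H_r$, the parts of $Z_r$ in the different classes are independent. Each is a uniformly random subset of relative size $1/b$ of a known set. So any $s$ fixed elements all lie in $Z_r$ with probability at most $b^{-s}$. For a set $X$ determined by $\mathcal H_r$ with $|X|\le b/2$, it follows that
$$\Pr\big[\,|X\cap Z_r|>s\mid\mathcal H_r\big]\le\binom{|X|}s b^{-s}\le2^{-s}.\tag{3}$$

We run the algorithm with the following simulated answers in stage $r$, and we stop it if it would exceed its bound on queries or rounds.

*Independence queries.* For a query $X$, we check all constraints (1), and the constraints (2) with index less than $j$, with every $\tau_i$ replaced by zero. The answer is determined by $X$ and $\mathcal H_r$.

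If $|X|>pkL$, both the true and the simulated answer are negative. Otherwise we call $X$ a *test* of stage $r$. If $|X\cap Z_r|\le s$, then all $\tau_i(X)$ vanish, and $\kappa_i(X)=0$ for $i\ge j$. Each omitted constraint (2), with index $i\ge j$, then follows from (1) with index $i+1$. So the answer is correct.

*Value queries.* For a query $X$, we evaluate the formula for $f(X)$ without the terms $(|X\cap Y_i^a|-s)_+$ of the weak layers contained in $Z_r$. The answer is determined by $X$ and $\mathcal H_{r+1}$.

If $|X\cap V_i|\ge2pk$, both the true and the simulated value of $f_i(X)$ equal $pk$. Otherwise we call $X\cap V_i$ a *test* of stage $r$. If this test has at most $s$ elements in $Z_r$, the omitted terms of $f_i$ vanish.

By induction, all queries of stage $r$ in the simulation are determined by $\mathcal H_r$. Every test has size at most $2pkL=b/2$, and there are at most $L(Q+1)$ tests in total. Say that a test of stage $r$ *fails* if it has more than $s$ elements in $Z_r$. By (3), the expected number of failing tests is at most $L(Q+1)2^{-s}$.

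If no test fails, the simulation coincides with the true execution. The output is then independent, so it is a test of stage $R$, and it has at most $s$ elements in $Z_R$. ∎

### A.2 Proof of Theorem 1

All instances in the distribution are isomorphic, so $f(\mathrm{OPT})$ is a constant. By Lemma 1, it is at least $f(O)>0$. Fix the coins of the algorithm. The probability in Lemma 3 is at most $1/(8pL^2)$, so Lemma 2 gives
$$\mathbb E[f(S)]\le\Big(1-\frac1{4L^2}\Big)\frac{f(\mathrm{OPT})}p+\frac{f(\mathrm{OPT})}{8pL^2}=\Big(1-\frac1{8L^2}\Big)\frac{f(\mathrm{OPT})}p .$$
This bound is preserved when we average over the coins. Hence it holds for some fixed instance. ∎

## B Proof of Theorem 2

### B.1 Preliminary Results

We use one published result.

**Lemma 4** (Lemma 2.2 in Buchbinder et al., 2014). *Let $F$ be non-negative and submodular, and let $T$ be a random set that contains each element with probability at most $q$, not necessarily independently. Then $\mathbb E[F(T)]\ge(1-q)F(\emptyset)$.*

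From $16\le4/\varepsilon\le p<n$ and $\varepsilon/2\le\ln(1+\varepsilon)\le\varepsilon$, we get
$$h\ln n\le W=O(h\log n),\qquad N\le n^2 .\tag{4}$$
Moreover, $M\le f(\mathrm{OPT})$. The top and bottom levels of a window have ratio
$$\ell_{(i-1)h}/\ell_{ih}=(1+\varepsilon)^h\le1+2/h\le2 .$$
At the start of each step, $\sum_jz_{e,j}\le\varepsilon m<1$, so all rates are probabilities.

Within a run, $S$, $T$ and the discounts only grow, so scores never increase. The levels of successive trials never increase either. A discount is at most doubled in one update, and only while it is at most $1/2$. Thus $\pi_e\le1$ throughout.

In the analysis we reveal the coins one at a time, ordered by step, then by run, then by trial. The rate and the eligibility of a trial depend only on earlier coins. **Expectations and probabilities below are over the coins and a uniformly random run.** For that run, $z_{e,j}$ is the rate in force when it handles index $j$, and $g_{e,j}$ is the value it records.

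Let $P(e)$ be the sum of $(\rho/\varepsilon)\,\pi_e\,f(e\mid T)$ over the eligible cleaning trials of $e$, with each term evaluated at the start of the trial. Define
$$\Lambda=\mathbb E\sum_{e\in S}\mathrm{level}(e),\qquad \Gamma=\mathbb E\sum_{e,j}z_{e,j}g_{e,j},\qquad C=\mathbb E\sum_{e,j}z_{e,j}\ell_j,\qquad \Pi=\mathbb E\sum_eP(e).$$

### B.2 Additional Lemmas

**Lemma 5.** *We have $0\le g_{e,j}\le\sigma_j$ and $|u_{e,j}|\le\sigma_j$. At every trial of $e$ at level $\ell$, we have $f(e\mid T)\le4\ell$.*

*Proof.* Suppose that $w(e)\ge\ell_{ih}$ at the end of window $i$. Then $e$ had an eligible trial in every cleaning pass of this window. At least $m$ of these passes have $\rho=\varepsilon$, so $\pi_e\ge2^m\varepsilon=2$, a contradiction. Initially all scores are at most $\ell_0$. So all scores are at most $\ell_{(i-1)h}$ during window $i$.

It follows that $g_{e,j}\le\ell_{(i-1)h}-\ell_j\le\sigma_j$. Since also $2\varepsilon\ell_j\le\sigma_j$, we get $|u_{e,j}|\le\sigma_j$.

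An element tried in window $i$ had a positive score at the start of the window. At that time $0<f(e\mid T)\le2w(e)\le2\ell_{(i-1)h}\le4\ell$, and $f(e\mid T)_+$ never increases. ∎

An accepted element may gain more than its level. The next lemma records this surplus.

**Lemma 6.** *The final set $S$ satisfies $\mathbb E[f(S)]\ge f(\emptyset)+\Lambda+\Gamma+\varepsilon\Pi$.*

*Proof.* When $e$ is accepted, $f(S)$ increases by
$$f(e\mid S)\ge f(e\mid T)=w(e)+\pi_ef(e\mid T).$$
In a learning trial this is at least $\ell_j+g_{e,j}$. In a cleaning trial at level $\ell$ it is at least $\ell+\pi_ef(e\mid T)$. If $g_{e,j}>0$, the corresponding trial takes place and is eligible. Given the earlier coins, an eligible trial leads to acceptance with probability equal to its rate. Summing over all trials proves the claim. ∎

We now control the set of sampled elements.

**Lemma 7.** *The final set $T$ satisfies $\mathbb E[f(T)]\le f(\emptyset)+4C+8\Lambda+\varepsilon M$, and $\Pr[e\in T]\le4\varepsilon m$ for every $e$.*

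*Proof.* Since scores never increase, the following holds.

(∗) A trial of $e$ in cleaning pass $a+1$ is preceded by an *eligible* trial of $e$ in pass $a$, with the same level and at least half the rate.

By Lemma 5, a trial with level $\ell$ and rate $z$ raises $f(T)$ by at most $4\ell z$ in expectation. The learning trials thus contribute at most $4C$. The cleaning passes with $a=0$ contribute at most $4MnWz_0\le\varepsilon M$. By (∗), the other cleaning trials contribute at most eight times the expected sum of $\rho\ell$ over the eligible cleaning trials. This expected sum is at most $\Lambda$, which proves the first claim.

The probability that $e\in T$ is at most the expected total rate of the trials of $e$. In each step, its learning trials in all runs together have total rate at most $\varepsilon m$, because different runs handle different indices. There are fewer than $2W$ steps and $W$ runs, so the average per run is at most $2\varepsilon m$.

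An eligible cleaning trial multiplies $\pi_e$ by $1+\rho/\varepsilon\ge2^{\rho/\varepsilon}$. As $\varepsilon\le\pi_e\le1$, these trials have total rate at most $\varepsilon(m-1)$ in each run. By (∗), all cleaning trials of $e$ in a run have total rate at most $2\varepsilon(m-1)+Wz_0\le2\varepsilon m$. ∎

The next lemma is the regret bound for the rates.

**Lemma 8.** *For every element $e$ and every fixed $J\subseteq[N]$ with $|J|\le m$,*
$$2\,\mathbb E\sum_{j\in J}g_{e,j}\le\mathbb E\sum_{j=1}^Nz_{e,j}\Big(\frac4\varepsilon g_{e,j}-8\ell_j\Big)+92\,\varepsilon\sum_{j\in J}\ell_j+\frac{\varepsilon M}n .$$

*Proof.* Fix all coins and omit the index $e$. Consider the following potential of the shared rates:
$$\Phi=\sum_{j=1}^N\sigma_jz_j-\varepsilon\sum_{j\in J}\sigma_j\ln z_j .$$
It is non-negative after every step, since $0<z_j\le1$. By (4), its initial value $\Phi_0$ satisfies
$$\frac{\Phi_0}W\le NMz_0+\varepsilon\sum_{j\in J}\frac{2\ell_j}h\cdot\frac{5\ln n}{h\ln n}\le\frac M{n^3}+10\varepsilon^2\sum_{j\in J}\ell_j .$$

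Consider one step, and put $u_j=0$ for the indices not handled in it. We use Lemma 5 and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. They show that the multiplicative update changes $\Phi$ by at most
$$\frac12\sum_jz_ju_j-\frac\varepsilon2\sum_{j\in J}\Big(u_j-\frac{|u_j|}2\Big).$$
The rescaling does not increase $\Phi$. Indeed, as $\mu$ grows from zero, the derivative of $\Phi$ is $\varepsilon|J|$ minus the current sum of the rates, and this sum stays at least $\varepsilon m$.

For a handled index, $u_j-|u_j|/2\ge g_j/2-3\varepsilon\ell_j$. Each run handles each index exactly once. We sum over the steps, multiply by $2/W$, and average over the coins to get
$$\varepsilon\,\mathbb E\sum_{j\in J}\Big(\frac{g_j}2-3\varepsilon\ell_j\Big)\le\mathbb E\sum_jz_j(g_j-2\varepsilon\ell_j)+\frac{2M}{n^3}+20\varepsilon^2\sum_{j\in J}\ell_j .$$
Multiplying by $4/\varepsilon$ gives the claim, since $8/(\varepsilon n^3)\le\varepsilon/n$. ∎

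We now compare a run with the optimum. Fix an order of $\mathrm{OPT}$, and let $\mathrm{OPT}_{<o}$ be the set of its elements before $o$. With $T$ the final sampled set of the run, define for $o\in\mathrm{OPT}$
$$v(o)=f(o\mid\mathrm{OPT}_{<o}),\qquad \xi(o)=v(o)-f(o\mid\mathrm{OPT}_{<o}\cup T).$$
Optimality and submodularity give $0\le f(o\mid\mathrm{OPT}\setminus\{o\})\le v(o)\le M$. We also have $\xi(o)\ge0$. For $o\notin T$ this is submodularity, and for $o\in T$ we have $\xi(o)=v(o)$.

Call $o$ *open* while $o\notin S$ and $S+o\in\mathcal I$. Let $\lambda(o)$ be the level of the acceptance at which $o$ stops being open. Put $\lambda(o)=0$ if it stays open.

**Lemma 9.** *In every run, $\sum_{o\in\mathrm{OPT}}\lambda(o)\le p\sum_{e\in S}\mathrm{level}(e)$.*

*Proof.* This is the usual greedy charging argument. For $x>0$, let $S_x$ be the set of elements accepted at levels at least $x$, and let $A_x=\{o:\lambda(o)\ge x\}$. Since levels never increase, each element of $A_x$ lies in $S_x$ or cannot be added to it. So $S_x$ is a base of $S_x\cup A_x$. The independent set $A_x$ extends to another base, and hence $|A_x|\le p|S_x|$. Integrating over $x$ gives the claim. ∎

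**Lemma 10.** *For each $o\in\mathrm{OPT}$ there is a set $J(o)\subseteq[N]$, depending only on $v(o)$, with $|J(o)|\le m$ and $\ell_j\le v(o)$ for all $j\in J(o)$, such that in every run*
$$v(o)\le\lambda(o)+2\sum_{j\in J(o)}g_{o,j}+2\xi(o)+4P(o)+6\varepsilon v(o)+\frac{\varepsilon M}n .$$

*Proof.* Write $v=v(o)$. If $v<\varepsilon M/n$, take $J(o)=\emptyset$. Otherwise let $j_0\ge0$ be the least index with $\ell_{j_0}\le v$, so that $\ell_{j_0}\ge v/(1+\varepsilon)$. Put
$$J(o)=\{j_0+2^a:0\le a<m\}.$$
The largest of these indices is $j_0+1/\varepsilon$. Its level is at least $v/4\ge\ell_N$, so $J(o)\subseteq[N]$.

We first bound the score of $o$ at any time when it is open. Let $T'$ be the sampled set at that time, and let $x=f(o\mid T')_+$. Then $x\ge v-\xi(o)$. This follows from submodularity if $o$ is not in the final set $T$, and otherwise the right-hand side is zero.

Whether or not $\pi_o\le1/2$, we have $w(o)\ge(1-2\pi_o)x$. The difference $\pi_o-\varepsilon$ is the sum of the increments of $\pi_o$ so far. At the start of each trial that caused an increment, the marginal value of $o$ was at least $x$. Hence $(\pi_o-\varepsilon)x\le P(o)$, and
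$$w(o)\ge(1-2\varepsilon)x-2P(o)\ge v-\eta,\qquad\text{where }\eta=2\varepsilon v+\xi(o)+2P(o).\tag{5}$$

Next, put $\gamma_a=v-\ell_{j_0+2^a}$ for $0\le a<m$. These gaps have three properties:

- $\gamma_0\le2\varepsilon v$;
- $\gamma_{m-1}\ge v/2$, because $(1+\varepsilon)^{1/\varepsilon}\ge2$;
- $\gamma_{a+1}\le2\gamma_a$, because $v\ge\ell_{j_0}$ and $1-y^2\le2(1-y)$ for all $y$.

If $v-\lambda(o)\le\gamma_0$, the lemma holds. Otherwise take the largest $a$ with $\gamma_a<v-\lambda(o)$, and let $j=j_0+2^a$. The last two properties give $v-\lambda(o)\le2\gamma_a$. Since $\ell_j>\lambda(o)$, the element $o$ is open when $g_{o,j}$ is recorded. By (5), $g_{o,j}\ge\gamma_a-\eta$. Thus $v-\lambda(o)\le2g_{o,j}+2\eta$, which implies the claim. ∎

### B.3 Proof of Theorem 2

*Approximation.* The sums of $v(o)$ and $\xi(o)$ telescope:
$$\sum_ov(o)=f(\mathrm{OPT})-f(\emptyset),\qquad\sum_o\xi(o)=f(\mathrm{OPT})-f(\mathrm{OPT}\cup T)+f(T)-f(\emptyset).$$
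Lemma 7 and Lemma 4, applied to $F(X)=f(\mathrm{OPT}\cup X)$, give
$$2\,\mathbb E\sum_o\xi(o)\le8\varepsilon mf(\mathrm{OPT})+8C+16\Lambda+2\varepsilon M .\tag{6}$$
We sum Lemma 8 over all elements, with $J=J(o)$ for $o\in\mathrm{OPT}$ and $J=\emptyset$ for the others. This gives
$$2\,\mathbb E\sum_o\sum_{j\in J(o)}g_{o,j}\le\frac4\varepsilon\Gamma-8C+92\varepsilon mf(\mathrm{OPT})+\varepsilon M .\tag{7}$$
Now sum Lemma 10 over $o$, take expectations, and insert Lemma 9, (6) and (7). The terms in $C$ cancel. Using $M\le f(\mathrm{OPT})$, we obtain
$$f(\mathrm{OPT})-f(\emptyset)\le(p+16)\Lambda+\frac4\varepsilon(\Gamma+\varepsilon\Pi)+(100m+10)\,\varepsilon f(\mathrm{OPT}).$$
Since $4/\varepsilon\le p$, $m\ge3$ and $f(\emptyset)\ge0$, Lemma 6 yields
$$(1-104\varepsilon m)f(\mathrm{OPT})\le(p+16)\,\mathbb E[f(S)].$$
The best run is at least as good as a random one, and $\varepsilon m=(1+2\log h)/h^2$.

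*Adaptivity.* At the start of a pass, the set $X$ and the rates are known. The growth of $T$ during the pass depends only on them and on the coins. We therefore toss all coins of the pass first. In a single round, we then query $f(T')$ and $f(T'+e)$ for every element $e$ and every set $T'$ through which $T$ passes, including the last one.

Given these values, the scores, acceptances and discounts of the pass, and the next set $X$, can be computed with independence queries alone. The active runs share their rounds. There are $2W-1$ steps of $O(\log n)$ passes each, one round to compute $M$, and one round to compare the solutions. By (4), this is $O(h\log^2n)$ rounds. Each pass makes polynomially many queries. ∎

## C Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Let $L=\lfloor\sqrt{p/(8\Delta)}\rfloor$. Then $1\le L\le\sqrt p$, $L=\Omega(\sqrt{p/\Delta})$ and $p/(8L^2)\ge\Delta$. By Theorem 1, a $(p+\Delta)$-approximation needs at least $Ld$ rounds, for any $d$ and $s$ that satisfy its conditions on $n$ and $Q$. Note that $pL^3\le p^{5/2}\le n^{5/24}$.

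For the first claim, take
$$s=\lceil2\log^2n\rceil,\qquad\bar b=32p^{5/2}s\log n,\qquad d=\Big\lfloor\frac{\log n}{\log\bar b}\Big\rfloor-3 .$$
For large $n$ we have $\bar b\le n^{1/4}$. Hence $1\le d\le\log n$, and
$$d\ge\frac{\log n}{5\log\bar b}=\Omega\Big(\frac{\log n}{\log(p\log n)}\Big).$$
The conditions hold, since $(32pL^3ds)^{d+3}\le\bar b^{\,d+3}\le n$ and $8pL^3(n^{\log n}+1)\le2^s$.

For the second claim, take $d=1$ and $s=\lfloor n^{1/25}\rfloor$. Since $5/24+1/25<1/4$, both conditions hold for large $n$ and $Q\le2^{n^{1/26}}$. ∎

**Proof of Corollary 2.** The case $p\ge n$ was handled in Section 3.2. Otherwise let $h\ge2$ be the least power of two with $216\,\varepsilon m\le\Delta/p$. Then
$$h^2=O\Big(\frac p\Delta\log\frac{2p}\Delta\Big).$$
So $4h^2\le p$ when $\Delta\ge c\log p$ and $c$ is large enough. We have $p+16\le(1+4\varepsilon)p$ and $104\varepsilon m\le1/2$. By Theorem 2, the ratio is at most
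$$\frac{1+4\varepsilon}{1-104\varepsilon m}\,p\le(1+216\,\varepsilon m)\,p\le p+\Delta ,$$
and the number of rounds is $O(h\log^2n)$. ∎
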